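# STEEPEST DESCENT FOR ACCRETIVE EQUATIONS: THE COST OF STEPS INDEPENDENT OF THE INITIAL POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorems of Xu–Roach and Chidume for steepest descent bound the steps by a number that depends on the initial point. For uniformly smooth spaces of power type, we find the exact growth condition on the operator under which this bound can be deleted. For strongly quasi-accretive operators of polynomial growth on these spaces, specially chosen steps still give convergence from every point, but at a cost. For every bounded nonsummable sequence of positive steps and every degree $m>1$, some such operator has orbits that start within distance $R$ of the solution and reach distance $\exp\exp(R^s)$, for every $s$ and arbitrarily large $R$. The same lower bound holds for the number of iterations, and both bounds hold for gradients of strongly convex functions in the plane. The bound on the orbits is sharp: $\exp\exp(R^{\omega(R)})$ can be achieved whenever $\omega(R)\to\infty$.

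## 1. INTRODUCTION

Let $E\neq\{0\}$ be a real Banach space with normalized duality mapping $J$. An operator $A:E\to E$ is ***strongly accretive*** if, for some $k>0$ and all $x,y\in E$, there is $j(x-y)\in J(x-y)$ with

$$\langle Ax-Ay,j(x-y)\rangle\ge k\|x-y\|^2 .$$

The case $k=0$ gives the ***accretive*** operators of Browder [3] and Kato [8]. Suppose that $Ax^*=0$. If

$$\langle Ax,j(x-x^*)\rangle\ge\varphi(\|x-x^*\|)\|x-x^*\|\qquad(x\in E)$$

for a strictly increasing $\varphi$ with $\varphi(0)=0$, then $A$ is ***φ-strongly quasi-accretive***. It is ***strongly quasi-accretive*** if one can take $\varphi(t)=kt$. We call $A$ ***bounded*** if it is bounded on bounded sets. We say that $A$ is ***of degree $m$***, where $m\ge1$, if for some $K>0$

$$\|Ax\|\le K\max\{1,\|x-x^*\|\}^m\qquad(x\in E).$$

The steepest descent approximation to $x^*$, studied by Vainberg [14], is

$$x_{n+1}=x_n-c_nAx_n,\qquad c_n>0,\quad n\ge0. \tag{1}$$

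Its analysis in uniformly smooth spaces uses the following inequality.

**Lemma 1** (Reich [13]) If $E$ is uniformly smooth, there is a continuous nondecreasing $b:[0,\infty)\to[0,\infty)$, with $b(0)=0$ and $b(ct)\le cb(t)$ for $c\ge1$, such that

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+\max\{\|x\|,1\}\|y\|\,b(\|y\|)\qquad(x,y\in E).$$

For $1<q\le2$, we say that $E$ has ***power type $q$*** if $b$ can be chosen with $b(t)=Bt^{q-1}$ on $[0,1]$, and we then make that choice. This is possible when the modulus of smoothness is $O(t^q)$ (see [15]). In particular, $L_p$ and $\ell_p$, $1<p<\infty$, have power type $\min\{p,2\}$.

Building on Xu and Roach [16], Chidume proved a theorem that contains the following statement.

**Theorem C** ([4, Theorem 3]) Let $E$ be uniformly smooth and let $A$ be bounded and φ-strongly quasi-accretive. For each $x_0$ there is $T(x_0)>0$ such that (1) converges strongly to $x^*$ whenever

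(i) $c_n\le T(x_0)$ for all $n$;

(ii) $\sum c_n=\infty$;

(iii) $c_n\to0$;

(iv) $\sum c_nb(c_n)<\infty$.

A main concern of [4] is that the steps should be easy to choose in advance. Conditions (ii)–(iv) involve only the space, whereas (i) involves the operator and the initial point. This suggests two questions.

(Q1) For which operators can (i) simply be deleted?

(Q2) When it cannot, does some well-chosen sequence of steps serve all initial points, and at what cost?

Some facts are known. Linear growth is the customary hypothesis in global convergence theorems for schemes of this kind (see e.g. [5], [11]). Harmonic steps diverge for the operator $x\mapsto x^3$ when $|x_0|$ is large (see e.g. [1]). Doubly exponential growth *in $n$* of explicit Euler iterates is the mechanism of [6], and divergence of gradient descent with diminishing steps is studied in [12]. For Lipschitz gradients, untuned polynomially decaying steps can cost a factor exponential in the Lipschitz constant ([2], [17]). Lower bounds for arbitrary prescribed steps were obtained recently in [7] and [9], again for Lipschitz gradients. We know of no earlier sharp answer to (Q1), and of no lower bound for (Q2) that covers the irregular sequences which do converge globally.

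Theorem 1 below answers (Q1), in spaces of power type, by an integral test. Our principal result is Theorem 2, a lower bound for (Q2) that is doubly exponential *in the initial distance* and holds for every bounded nonsummable sequence of steps. Theorem 3 shows that it is sharp for the size of the orbits and nearly sharp for the number of iterations.

## 2. MAIN RESULTS

We write $r_n=\|x_n-x^*\|$ and begin with two elementary facts. The first is essentially the last step of the proof of Theorem C.

**Lemma 2** Let $E$ and $A$ be as in Theorem C, and assume (ii) and (iv). If $\{x_n\}$ is bounded, then $x_n\to x^*$.

**Proof.** By Lemma 1, there is a constant $C$ with

$$r_{n+1}^2\le r_n^2-2c_n\varphi(r_n)r_n+Cc_nb(c_n).$$

By (iv), $\{r_n\}$ converges and $\sum c_n\varphi(r_n)r_n<\infty$. By (ii), the limit is $0$. ∎

**Lemma 3** Let $\gamma:[0,\infty)\to[1,\infty)$ be nondecreasing, and suppose that

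$$s(\gamma(r)-\gamma(s))\le(\gamma(r)-1)(r-s)\qquad(0\le s\le r). \tag{2}$$

Then $Ax=\gamma(\|x\|)x$ is strongly accretive, with $k=1$, on every Banach space.

**Proof.** Let $r=\|x\|\ge\|y\|=s$. Then $Ax-Ay=\gamma(r)(x-y)+(\gamma(r)-\gamma(s))y$. By (2), the last term has norm at most $(\gamma(r)-1)\|x-y\|$. Now pair with $j(x-y)$. ∎

Let $h:[1,\infty)\to[2,\infty)$ be nondecreasing. We say that $A$ has ***growth factor $h$*** if $\|Ax\|\le s\,h(s)$ for all $x$, where $s=\max\{1,\|x-x^*\|\}$.

**Theorem 1** Let $1<q\le2$, and consider the condition

$$\int_1^\infty\frac{dr}{r\,h(r)^q}=\infty. \tag{3}$$

(a) Let $E$ be uniformly smooth, with $b(t)/t^{q-1}$ nonincreasing on $(0,1]$; this is automatic for $q=2$. Suppose (3) holds, and let $A$ be φ-strongly quasi-accretive with growth factor $h$. Then, under (ii)–(iv), the sequence (1) converges strongly to $x^*$ from every $x_0$.

(b) Suppose (3) fails. Then on every $E$ there is a continuous strongly accretive $A$, with $A0=0$ and growth factor $h$, and there is a nonincreasing sequence $\{c_n\}\in\ell^q\setminus\ell^1$ in $(0,1)$, such that $\|x_n\|\to\infty$ whenever $\|x_0\|$ is sufficiently large.

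Consequently, in a space of power type $q$, condition (i) can be deleted from Theorem C for all operators with growth factor $h$ if and only if (3) holds.

**Proof. Sufficiency.** Put $s_n=\max\{1,r_n\}$ and $h_n=h(s_n)$, and take $n$ so large that $c_n\le1$. We claim that

$$s_{n+1}\le s_n\bigl(1+h_n^q\,c_nb(c_n)\bigr). \tag{4}$$

If $c_nh_n\le1$, apply Lemma 1 to $(x_n-x^*)/s_n$ and $-c_nAx_n/s_n$. This gives

$$r_{n+1}^2/s_n^2\le1+c_nh_nb(c_nh_n)\le1+h_n^qc_nb(c_n).$$

If $c_nh_n>1$, then $r_{n+1}/s_n\le1+c_nh_n\le1+(c_nh_n)^q$. Lemma 1 with $x=0$ gives $b(1)\ge1$, so $c_n^{q-1}\le b(c_n)$. Thus (4) holds in both cases.

Let $V(s)=\int_1^s dr/(rh(r)^q)$. Since $h$ is nondecreasing, (4) implies $V(s_{n+1})\le V(s_n)+c_nb(c_n)$. By (iv) and (3), $\{s_n\}$ is bounded, and Lemma 2 applies.

**Necessity.** For $u\ge0$ let

$$G(u)=\inf_{0\le v\le u}\{h(e^v)+u-v\}.$$

This function is nondecreasing and 1-Lipschitz, and

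$$\min\{h(e^{u/2}),\,2+u/2\}\le G(u)\le\min\{h(e^u),\,h(1)+u\}.$$

Hence $\sum G(n)^{-q}<\infty$ and $\sum G(n)^{-1}=\infty$.

Put $\gamma(r)=G(\log^+r)$. We have $\gamma\ge2$, and $s\log(r/s)\le r-s$ for $0<s\le r$, so (2) holds. Thus $Ax=\gamma(\|x\|)x$ is strongly accretive and has growth factor $h$. Choose $n_0$ with $G(n_0)>4$, and let $c_n=4/G(n+n_0)$. If $\|x_n\|\ge e^{n+n_0}$, then $c_n\gamma(\|x_n\|)\ge4$, so $\|x_{n+1}\|\ge3\|x_n\|$. By induction, every orbit with $\|x_0\|\ge e^{n_0}$ tends to infinity. ∎

**Remark 1** In $L_p$, growth of order $r(\log r)^\beta$ allows the deletion of (i) exactly when $\beta\le1/\min\{p,2\}$. The Hilbert space statement quoted as "Theorem \*" in [4] asserts global convergence for steps in $\ell^2\setminus\ell^1$. It therefore needs a growth hypothesis, and (3) with $q=2$ is the exact one.

We turn to (Q2). Given $A$ and $\{c_n\}$, define

$$M(R)=\sup\{r_n:\ n\ge0,\ r_0\le R\},$$

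$$N(R)=\min\{N:\ r_n\le1\text{ whenever }n\ge N\text{ and }r_0\le R\}.$$

Both are nondecreasing in $R$ and may be infinite. The lower bound we shall prove is:

$$\text{for every }s>0,\quad\min\{M(R),N(R)\}\ge\exp\exp(R^s)\ \text{ for arbitrarily large }R. \tag{5}$$

**Theorem 2** Let $m>1$, and let $\{c_n\}$ be any bounded sequence of positive numbers with $\sum c_n=\infty$.

(a) Let $E=\ell_p^d$, where $1<p<\infty$ and $2\le d\le\infty$. There is a $C^\infty$ strongly accretive operator of degree $m$, with $A0=0$, for which (5) holds. When $d=2$, it is the gradient of a strongly convex function.

(b) On every $E$ there is a continuous strongly quasi-accretive operator of degree $m$ for which (5) holds.

(c) If $\{c_n\}$ is nonincreasing, then on every $E$ the bound (5) holds for the fixed operator $Ax=(1+\|x\|^{m-1})x$. This operator is strongly accretive if $m\le2$ or if $E$ is a Hilbert space.

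**Proof.** We first attach a counter to the sequence $\{c_n\}$ and show that it sometimes climbs very high. We then construct operators whose orbits follow the counter. Building an operator along the run of a method is in the spirit of the resisting oracles of [10].

Put $\bar c=\sup c_n$ and

$$\mu=\sqrt m,\qquad\kappa=\frac{m-\mu}3,\qquad\nu=\mu+2\kappa<m,\qquad R_\ell=\exp(\mu^\ell),\qquad\delta_\ell=R_\ell^{-\kappa}.$$

Then $R_{\ell+1}\delta_\ell^{-2}=R_\ell^\nu$ and $R_{\ell-2}^\nu=R_\ell^{\nu/m}$. As $\ell\to\infty$,

$$R_\ell=o(R_{\ell+1}),\qquad\sum_{\lambda>\ell}\delta_\lambda=o(\delta_\ell),\qquad\sum_{0\le\lambda\le\ell-2}R_\lambda^\nu=o(R_\ell). \tag{6}$$

We call the integer $\ell$ a *level*. Only levels $\ell\ge a_*$ will be used. Here $a_*$ depends on $m$, $\bar c$ and, in (a), on $p$. It is chosen so that the finitely many estimates asserted below for large levels all hold.

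For an integer $a\ge a_*$, define the *run from $a$* by $(\ell_0,t_0)=(a,0)$ and

$$(\ell_{n+1},t_{n+1})=\begin{cases}(\ell_n+1,\ 0)&\text{if }c_n\ge\delta_{\ell_n}^2\quad\text{(a long step)},\\[2pt](\ell_n,\ t_n+c_n)&\text{if }c_n<\delta_{\ell_n}^2\quad\text{(a short step)}.\end{cases}$$

The run stops at the first index $n=\sigma(a)$ with $t_n\ge\delta_{\ell_n}$. Its final level is denoted by $L(a)$. If it never stops, then $\ell_n\to\infty$ because $\sum c_n=\infty$, and we put $\sigma(a)=L(a)=R_{L(a)}=\infty$.

Short steps at level $\ell$ are smaller than $\delta_\ell^2$. Therefore

$$t_n<2\delta_{\ell_n}\quad(n\le\sigma(a)),\qquad\sigma(a)\ge R_{L(a)}^{\kappa}. \tag{7}$$

**Claim 1** If every run stops, then for every $s>0$ there are arbitrarily large $a$ with $L(a)\ge R_a^s$.

By (7), $\sigma(a)\to\infty$. Hence $\sigma(a+1)>\sigma(a)$ for infinitely many $a$. Fix such an $a$, write $L=L(a)$, and denote the run from $a+1$ by $(\ell_n',t_n')$. A step that is long at one level is long at every higher level. By induction, $\ell_n'\ge\ell_n+1$ for $n\le\sigma(a)$.

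Let $I=\{n<\sigma(a):\ell_n=L\}$. Then

$$\sum_{n\in I}c_n\ge\delta_L,\qquad c_n<\delta_L^2\quad(n\in I).$$

The run from $a+1$ has not stopped by the index $\sigma(a)$. So those steps in $I$ that it takes as short steps at a given level $\lambda$ have sum less than $\delta_\lambda$. Only levels $\lambda>L$ occur here. By (6), all its short steps in $I$ have sum at most $\delta_L/2$.

Its long steps in $I$ therefore have sum at least $\delta_L/2$, and so there are at least $1/(2\delta_L)$ of them. Each raises the level by one. Thus

$$L(a+1)\ge\frac1{2\delta_L}=\frac12R_{a+1}^{\,\kappa\mu^{L(a)-a-1}}.$$

Finally, $L(a)-a\to\infty$, since any fixed number of initial steps are all long when $a$ is large. The exponent on the right therefore tends to infinity, and Claim 1 follows.

We now select a set $\mathcal S$ of starting levels.

**Case 1** Some run never stops. Let $\mathcal S$ consist of the starting level of one such run.

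**Case 2** Every run stops. By Claim 1, choose $\mathcal S=\{a_1,a_2,\dots\}$ with $L(a_i)\ge R_{a_i}^{\,i}$ and $a_{i+1}>L(a_i)$.

In either case, each level is visited by at most one selected run. It suffices to construct an operator with $x^*=0$ and

$$M(2R_a)\ge\tfrac12R_{L(a)},\qquad N(2R_a)\ge\sigma(a)\qquad(a\in\mathcal S). \tag{8}$$

Indeed, in Case 1 both $M(R)$ and $N(R)$ are then infinite for all large $R$. In Case 2, (7) and (8) give

$$\log\log\min\{M(2R_{a_i}),N(2R_{a_i})\}\ge R_{a_i}^{\,i}\log\mu-O(1),$$

which implies (5).

**Claim 2** There is an operator as in (a) satisfying (8).

It is enough to treat $d=2$ and to let $A$ act as the identity on any further coordinates. We write $x\cdot y$ and $|x|$ for the Euclidean product and norm. In $\ell_p$,

$$j(z)_i=\|z\|_p^{2-p}|z_i|^{p-1}\operatorname{sgn}z_i. \tag{9}$$

Choose $\theta\ge10$ with $3(t^{p-1}+t)-t^p\le\theta-1$ for all $t\ge0$, and set

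$$Q=\begin{pmatrix}2&3\\3&\theta\end{pmatrix}.$$

The matrix $Q$ is positive definite. By (9) and the choice of $\theta$, we have $\langle Qz,j(z)\rangle\ge\|z\|_p^2$. Let $D\geq1$ be the Euclidean operator norm of $Q$, and put $\varepsilon=1/(8D)$.

Let $v_\ell=(1,0)$ for even $\ell$ and $v_\ell=(-1,1)$ for odd $\ell$. With $w_\ell=-v_{\ell+1}$, we have

$$w_\ell\cdot v_\ell=1,\qquad w_\ell\cdot Qv_\ell=-1. \tag{10}$$

A *wall of level $\ell$* is a map

$$W_\ell x=H_\ell\,\chi_\ell(w_\ell\cdot x)\,w_\ell,\qquad0\le H_\ell\le R_\ell^\nu,$$

where $\chi_\ell:\mathbb R\to[0,1]$ is $C^\infty$, nondecreasing, and zero on $(-\infty,R_\ell/2]$. A wall is the gradient of a convex function. It is also accretive in $\ell_p^2$: the vector $w_\ell$ is $(-1,0)$ or $(1,-1)$, so by (9) the numbers $w_\ell\cdot j(z)$ and $w_\ell\cdot z$ have the same sign.

For any choice of walls, put

$$A=Q+\sum_{\ell\ge a_*}W_\ell.$$

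Only levels with $R_\ell\le3|x|$ contribute at $x$. The sum is thus locally finite, and by (6) it is $O(|x|^\nu)$. So $A$ is $C^\infty$, strongly accretive and of degree $m$. It vanishes at $0$ and is the gradient of a strongly convex function.

Now let

$$U_\ell=\{x:|x-R_\ell v_\ell|\le\varepsilon R_\ell\},\qquad A_\ell=Q+\sum_{a_*\le\lambda<\ell}W_\lambda.$$

For $x\in U_\ell$ we have

$$|x|\le2R_\ell,\qquad\|x\|_p\ge\tfrac12R_\ell,\qquad w_\ell\cdot x\ge\tfrac34R_\ell,\qquad w_{\ell-1}\cdot x=-v_\ell\cdot x<0. \tag{11}$$

Hence the wall of level $\ell-1$ vanishes on $U_\ell$. For large levels, so do all walls of level greater than $\ell$, and then $A=A_\ell+W_\ell$ on $U_\ell$. By (6), for large levels and whatever the walls,

$$|A_\ell x-R_\ell Qv_\ell|\le D\varepsilon R_\ell+\sqrt2\sum_{0\le\lambda\le\ell-2}R_\lambda^\nu\le\tfrac14R_\ell\qquad(x\in U_\ell).$$

Together with (10), this gives

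$$|A_\ell x|\le2DR_\ell,\qquad w_\ell\cdot A_\ell x<0\qquad(x\in U_\ell). \tag{12}$$

We choose the walls in increasing order of level. At levels not visited by a selected run we put $W_\ell=0$. For $a\in\mathcal S$ we start at $x_0=R_av_a$. Suppose inductively that the run enters level $\ell$ with

$$|x_n-R_\ell v_\ell|\le\tfrac12\varepsilon R_\ell. \tag{13}$$

During the short steps at this level, define $x_{n+1}=x_n-c_nA_\ell x_n$. By (7), (12) and induction, the total displacement is at most $4D\delta_\ell R_\ell$. This is at most $\varepsilon R_\ell/2$ for large levels, so the points stay in $U_\ell$. By (12), the numbers $w_\ell\cdot x_n$ *strictly increase*.

If the run stops at this level, put $W_\ell=0$. Otherwise it leaves the level by a long step $c_n$. The number $w_\ell\cdot x_n$ exceeds $R_\ell/2$ and all its earlier values at this level. So we can choose $\chi_\ell$ to vanish at those earlier values and to equal $1$ at $w_\ell\cdot x_n$. Put

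$$H_\ell=R_{\ell+1}/c_n\le R_{\ell+1}\delta_\ell^{-2}=R_\ell^\nu.$$

The new wall does not affect the preceding steps, and the long step gives

$$x_{n+1}=x_n-c_n(A_\ell+W_\ell)x_n=R_{\ell+1}v_{\ell+1}+(x_n-c_nA_\ell x_n).$$

The last bracket has Euclidean norm at most $2(1+D\bar c)R_\ell$, which is at most $\varepsilon R_{\ell+1}/2$ for large levels. This is (13) at level $\ell+1$.

Since $A=A_\ell+W_\ell$ on $U_\ell$, the points so constructed are the iterates (1) of the final operator $A$. They satisfy $\|x_0\|_p\le2R_a$ and $\|x_n\|_p\ge R_{\ell_n}/2>1$ for all $n\le\sigma(a)$. This proves (8).

**Claim 3** There is an operator as in (b) satisfying (8).

Along each selected run put $\rho_0=R_a$. Let $\rho_{n+1}=(1-c_n)\rho_n$ at a short step and $\rho_{n+1}=R_{\ell_n+1}$ at a long step. By (7), the numbers belonging to a large level $\ell$ are distinct and lie in $(R_\ell/2,R_\ell]$. If the run leaves this level at the index $n$, put

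$$\gamma_\ell=\frac{1+R_{\ell+1}/\rho_n}{c_n}.$$

For large levels, $1\le\gamma_\ell\le3R_\ell^{\nu-1}$, and the intervals $(R_\ell/2,2R_\ell)$ are disjoint.

Let $\gamma\ge1$ be continuous and equal to $1$, except for one bump at each such $\rho_n$, with maximum $\gamma(\rho_n)=\gamma_\ell$. We take the bump to be supported in $(R_\ell/2,2R_\ell)$ and to avoid the finitely many other numbers of that level. Then $Ax=\gamma(\|x\|)x$ is continuous, strongly quasi-accretive and of degree $m$. If $\|x_0\|=R_a$, then $\|x_n\|=\rho_n$ for $n\le\sigma(a)$. This proves (8).

**Claim 4** The operator in (c) has the stated properties and satisfies (8).

If $m\le2$ and $0\le s<r$, then $s(1-(s/r)^{m-1})\le s(1-s/r)\le r-s$, so Lemma 3 applies. In a Hilbert space, $A-I$ is the gradient of the convex function $\|x\|^{m+1}/(m+1)$.

Let $\|x_0\|=R_a$. If $\|x_n\|\ge R_\ell$ and $c_n\ge\delta_\ell^2$, then for large levels

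$$\|x_{n+1}\|\ge\|x_n\|\bigl(c_n\|x_n\|^{m-1}-1\bigr)\ge R_\ell^{\mu+\kappa}-R_\ell\ge R_{\ell+1}.$$

If every step is long, the orbit is unbounded and (8) holds. Otherwise, let $n$ be the index of the first short step. All later steps are short because $\{c_n\}$ is nonincreasing. Hence the run stops, $L(a)=\ell_n$, and $\|x_n\|\ge R_{L(a)}$. This is the first half of (8).

By continuity, we can replace $x_0$ by $\tau x_0$, with $0<\tau<1$, so that $\|x_n\|=2$. For large levels, each later step $c_i$ decreases the norm, and does so by at most $(2+2^m)c_i$. By (7),

$$\|x_{\sigma(a)}\|\ge2-2(2+2^m)\delta_{L(a)}>1.$$

This gives the second half of (8) and completes the proof of the theorem. ∎

**Remark 2** Part (c) applies to gradient descent for $x^2/2+x^4/4$ on the real line, even when the nonincreasing steps are designed for this one function. In (a) and (b) the steps may oscillate arbitrarily. There the operator depends on the steps, and no polynomial bound on its derivative is asserted.

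The next theorem shows that $M$ and $N$ can nevertheless be kept finite, and that (5) gives their correct scale.

**Theorem 3** Let $\omega(R)\to\infty$ as $R\to\infty$. There is a nonincreasing sequence $\{c_n\}$ in $(0,1)$, depending only on $\omega$, with $\sum c_n=\infty$ and $\sum c_n^q<\infty$ for every $q>1$, which has the following property. If $E$ has some power type and $A$ is strongly quasi-accretive of some degree, then (1) converges strongly to $x^*$ from every $x_0$, and

$$M(R)\le\exp\exp\bigl(R^{\omega(R)}\bigr)\quad\text{for all large }R. \tag{14}$$

There is also a single sequence with the same monotonicity, summability and convergence properties such that, for all these $E$ and $A$ and every $\epsilon>0$,

$$\max\{M(R),N(R)\}\le\exp\exp\bigl(R^{(\log R)^\epsilon}\bigr)\quad\text{for all large }R. \tag{15}$$

**Proof.** The steps are constant on blocks, indexed by $i\ge2$. Put $n_2=0$. Given $n_i$, let $\alpha_i=(i+2)\,i^{n_i}$. Choose an integer $S_i\ge2^{\alpha_i}$, larger than all earlier choices; it will be specified at the end. Put

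$$P_i=S_i^{\,i^{n_i}},\qquad n_{i+1}=n_i+P_i^{\,i+1},\qquad c_n=P_i^{-i}\quad(n_i\le n<n_{i+1}).$$

The steps are nonincreasing. Moreover $\sum c_n=\sum P_i=\infty$, and $\sum c_n^q=\sum P_i^{1-i(q-1)}<\infty$ for $q>1$. Since $n_i\le P_i$ and $S_i\ge2^{i+2}$, we have

$$n_{i+1}\le S_i^{\alpha_i},\qquad(i+2)\log\alpha_{i+1}\le2(i+2)^2n_{i+1}\le S_i^{\alpha_i+2}. \tag{16}$$

Fix $E$ and $A$, with constants $q,B,K,m$ and $k\le1$. Choose $i_0\geq 2$ so that, for all $i\ge i_0$ and $P\ge2$,

$$(1+K)P^m\le P^i,\qquad BK^qP^{1+mq-i(q-1)}\le k. \tag{17}$$

If $r_n\le P$ and $c_n\le P^{-i}$, then $c_n\|Ax_n\|\le1$. Lemma 1 and (17) then give

$$r_{n+1}^2\le(1-2kc_n)r_n^2+BP(c_nKP^m)^q\le(1-2kc_n)r_n^2+kc_n,$$

that is,

$$r_{n+1}^2-\tfrac12\le(1-2kc_n)\bigl(r_n^2-\tfrac12\bigr). \tag{18}$$

**Claim** For all large $i$ and $2\le R\le S_i$, we have $M(R)\le R^{\alpha_i}$ and $N(R)\le S_i^{\alpha_i}$.

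Let $r_0\le R$. By the first inequality in (17), $\max\{r_{n+1},2\}\le\max\{r_n,2\}^i$ for every $n$. Hence $r_n\le R^{i^{n_i}}\le P_i$ for $n\le n_i$. From the index $n_i$ on, (18) applies inductively with $P=P_i$, and gives $r_n\le\max\{r_{n_i},1\}$. This proves the bound for $M$. For $n\ge n_{i+1}$, (18) also gives

$$r_n^2\le\tfrac12+P_i^2e^{-2kP_i}\le1$$

when $i$ is large. So $N(R)\le n_{i+1}$, and the Claim follows from (16).

Every orbit is therefore bounded, and it converges to $x^*$ by Lemma 2.

Now let $S_i<R\le S_{i+1}$, with $i$ large. By the Claim and (16),

$$\log\log M(R)\le\log\alpha_{i+1}+\log\log R\le R^{\alpha_i+3}. \tag{19}$$

To obtain (14), choose each $S_i$ so large that $\omega\ge\alpha_i+3$ on $[S_i,\infty)$. This is possible because $\alpha_i$ is determined before $S_i$.

To obtain (15), choose $S_i=2^{\alpha_i^{\,i}}$ instead. The Claim and (16) give

$$N(R)\le2^{\alpha_{i+1}^{\,i+2}}\le\exp\exp\bigl(R^{\alpha_i+2}\bigr).$$

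Here $\alpha_i\le(2\log R)^{1/i}$, and $i\to\infty$ with $R$. Hence $\alpha_i+3\le(\log R)^\epsilon$ for large $R$. Together with (19), this proves (15). ∎

Theorems 2 and 3 combine to give a necessary and sufficient condition.

**Corollary** Let $E$ have some power type, let $m>1$, and let $\omega$ be positive and nondecreasing. The following are equivalent.

(a) There is a sequence $\{c_n\}$ satisfying (ii)–(iv) such that, for every strongly quasi-accretive $A$ of degree $m$, one has $M(R)\le\exp\exp(R^{\omega(R)})$ for all large $R$.

(b) $\omega$ is unbounded.

In $\ell_p^d$, with $1<p<\infty$ and $2\le d\le\infty$, the equivalence remains true if (a) is required only for $C^\infty$ strongly accretive operators of degree $m$.

**Proof.** Theorem 3 shows that (b) implies (a). If $\omega$ is bounded, apply Theorem 2 with $s>\sup\omega$. ∎

**Remark 3** The situation is quite different when the steps may depend on the initial distance, as in (i). Let $r_0\le R$, where $R$ is a large integer. Take the first $R^{i_0+1}$ steps equal to $R^{-i_0}$, and the later ones no larger. By (18), the orbit stays within distance $R$ of $x^*$, and $r_n\le1$ for $n\ge R^{i_0+1}$. Giving up the dependence on $x_0$ thus turns a polynomial number of iterations into a doubly exponential one. Our lower bounds concern prescribed steps, and do not apply to steps computed from the values $Ax_n$.

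**Remark 4** The words "for arbitrarily large $R$" in (5) cannot be replaced by "for all large $R$", as the Claim in the proof of Theorem 3 shows at $R=S_i$. For the size of the orbits, the Corollary leaves no gap. For the number of iterations, a gap remains between the exponent $s$ in (5) and the exponent $(\log R)^\epsilon$ in (15).
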